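# A SHORT PROOF OF A HYBRID CONVERGENCE THEOREM FOR EQUILIBRIUM PROBLEMS, VARIATIONAL INEQUALITIES AND NONEXPANSIVE SEMIGROUPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saeidi proved that, in a real Hilbert space, a hybrid method converges strongly to the nearest common solution of finitely many monotone equilibrium problems, finitely many α-inverse-strongly monotone variational inequalities, and the fixed point problem of a nonexpansive semigroup. We give a short, self-contained proof under the original hypotheses. These include the existence of a common solution, left regularity of the means, parameters bounded away from 0, and projection step sizes bounded away from 2α. One inequality treats both the equilibrium problems and the variational inequalities, and one telescoping sum treats the semigroup. The same estimates prove the companion weak convergence theorem, with relaxation parameters now allowed to reach 1.

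2020 *Mathematics Subject Classification*: 47H09, 47H20, 47J20, 47J25, 43A07.

*Key words and phrases*: Equilibrium problem, Hybrid method, Inverse-strongly monotone mapping, Left regular means, Nonexpansive semigroup.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. A *nonexpansive semigroup* on $C$ is a family $\mathcal S=\{T(s):s\in S\}$ of self-mappings of $C$, indexed by a semigroup $S$, such that

$$T(ts)=T(t)T(s),\qquad \|T(s)u-T(s)v\|\le\|u-v\|,\qquad \forall s,t\in S,\ \forall u,v\in C.$$

Its set of common fixed points is written $Fix(\mathcal S)$.

For $F:C\times C\to\mathbb R$ and $A:C\to H$, the solution sets of the equilibrium problem and of the variational inequality are

$$EP(F)=\{z\in C:F(z,y)\ge0,\ \forall y\in C\},$$
$$VI(C,A)=\{z\in C:\langle Az,y-z\rangle\ge0,\ \forall y\in C\}.$$

Given $\alpha>0$, we call $A$ *α-inverse-strongly monotone* when

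$$\langle Au-Av,u-v\rangle\ge\alpha\|Au-Av\|^2,\qquad\forall u,v\in C.$$

The hybrid method goes back to Haugazeau [9]; see also [3, 12]. Building on [16], Saeidi [14, Theorem 3.1] applied it to these three kinds of problem at once. His proof has nine steps. It estimates resolvents and projections separately, and it identifies solutions of the variational inequalities through Rockafellar's maximality theorem [13]. For the semigroup, it follows [1] in deriving a uniform approximate fixed point estimate from two results of Bruck [5], and then applies the demiclosedness principle.

We know of no other proof of the full theorem. General results can shorten parts of this one: [3] covers the outer projection, and [6, 7] cover compositions. These results assume, however, that weak limits of approximate fixed points are solutions, and this must still be verified for each kind of mapping. For integral means of one-parameter semigroups, [7] does so by again quoting a uniform estimate.

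In this paper we prove Saeidi's theorem directly, using two observations.

* A resolvent step and a projection step satisfy the same inequality (Lemma 2.2). Tested at a solution, it gives the descent estimate. Tested at an arbitrary point of $C$, it identifies weak limits.
* A telescoping sum shows that weak limits of the semigroup averages are fixed points (Lemma 2.3). The uniform estimate, Bruck's results and the demiclosedness principle are therefore not needed.

Maximal monotone operators and the theory of averaged or firmly nonexpansive mappings do not enter either. The convergence proofs quote only the Riesz theorem, the characterization of metric projections, and basic facts about weak convergence.

The underlying devices have precedents. Lemma 2.1 is Minty's lemma [10], in the form used in [4]. The estimate (2.4) is familiar for inverse-strongly monotone mappings (cf. [19]), and the view of a forward-backward step as an inexact resolvent appears in Svaiter [15]. The telescoping comes from the standard proof of Baillon's theorem [2], and the translates $t^is$ are used in [1, 14]. Steps 2 and 4 in Section 3 are a version of the usual hybrid argument [3, 12]. Our contribution is to combine these devices so that the tools listed above can be dropped.

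## 2. Preliminaries

The metric projection onto a nonempty closed convex set $D\subset H$ is characterized by

$$w'=P_Dw\iff w'\in D\ \text{ and }\ \langle w-w',w'-y\rangle\ge0,\ \ \forall y\in D.\tag{2.1}$$

We consider bifunctions $F:C\times C\to\mathbb R$ such that, for all $u,y,z\in C$,

(A1) $F(u,u)=0$;

(A2) $F(u,y)+F(y,u)\le0$;

(A3) $\liminf_{t\downarrow0}F(tz+(1-t)u,y)\le F(u,y)$;

(A4) $F(u,\cdot)$ is convex and lower semicontinuous.

For $r>0$ and $w\in H$, the resolvent $J_r^Fw$ is the point $z\in C$ satisfying

$$rF(z,y)+\langle y-z,z-w\rangle\ge0,\qquad\forall y\in C.$$

The convergence proofs use only this inequality. Remark 2.4 verifies that it defines exactly one point.

An α-inverse-strongly monotone mapping $A$ is monotone and $1/\alpha$-Lipschitz. Hence

$$G_A(u,y):=\langle Au,y-u\rangle$$

satisfies (A1)–(A4), and $EP(G_A)=VI(C,A)$.

**Lemma 2.1.** *Let $G$ satisfy (A1)–(A4) and let $z\in C$. Then $z\in EP(G)$ if and only if $G(y,z)\le0$ for all $y\in C$.*

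*Proof.* Necessity follows from (A2). Conversely, let $y\in C$ and put $y_t=ty+(1-t)z$ for $0<t<1$. By (A1) and (A4),

$$0=G(y_t,y_t)\le tG(y_t,y)+(1-t)G(y_t,z)\le tG(y_t,y).$$

So $G(y_t,y)\ge0$, and (A3) gives $G(z,y)\ge0$. ∎

**Lemma 2.2.** *Let $0<d<2\alpha$ and $\theta=d/(2\alpha)$. Suppose that either*

*(i) $G$ satisfies (A1)–(A4), $r>0$, $w\in H$ and $w'=J_r^Gw$; or*

*(ii) $G=G_A$ with $A$ α-inverse-strongly monotone, $0<r\le d$, $w\in C$ and $w'=P_C(w-rAw)$.*

*Then*

$$rG(y,w')\le\langle w-w',w'-y\rangle+\frac\theta2\|w-w'\|^2,\qquad\forall y\in C.\tag{2.2}$$

*In particular,*

$$\|w'-p\|^2\le\|w-p\|^2-(1-\theta)\|w-w'\|^2,\qquad\forall p\in EP(G).\tag{2.3}$$

*Proof.* In case (i), (A2) and the definition of the resolvent give

$$rG(y,w')\le-rG(w',y)\le\langle w-w',w'-y\rangle.$$

In case (ii), (2.1) gives $r\langle Aw,w'-y\rangle\le\langle w-w',w'-y\rangle$. With $h=Ay-Aw$, we also have

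$$\begin{aligned}\langle h,w'-y\rangle&=\langle h,w'-w\rangle-\langle h,y-w\rangle\\&\le\|h\|\,\|w-w'\|-\alpha\|h\|^2\le\frac{\|w-w'\|^2}{4\alpha}.\end{aligned}\tag{2.4}$$

Adding $r$ times (2.4) to the previous inequality yields (2.2).

For (2.3), take $y=p$ in (2.2), and use $G(p,w')\ge0$ together with

$$2\langle w-w',w'-p\rangle=\|w-p\|^2-\|w'-p\|^2-\|w-w'\|^2.\qquad∎$$

Now let $\mathcal S$ be a nonexpansive semigroup on $C$ with $Fix(\mathcal S)\neq\varnothing$. For $f\in l^\infty(S)$, put $(l_tf)(s)=f(ts)$. We call a subspace $X\subset l^\infty(S)$ *admissible* if $l_tX\subset X$ for every $t\in S$, and $X$ contains $1$ and all the functions $s\mapsto\langle T(s)v,y\rangle$ with $v\in C$ and $y\in H$.

A *mean* on $X$ is a functional $\mu\in X^*$ with $\|\mu\|=\mu(1)=1$. It satisfies $\mu(f)\le\sup f$, because $\mu(f-\inf f)\le\sup f-\inf f$. A sequence of means $\{\mu_n\}$ is *left regular* if $\|l_t^*\mu_n-\mu_n\|\to0$ for every $t\in S$, where $l_t^*\mu=\mu\circ l_t$.

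For $v\in C$, the Riesz theorem defines $T(\mu)v\in H$ by

$$\langle T(\mu)v,y\rangle=\mu\big(s\mapsto\langle T(s)v,y\rangle\big),\qquad\forall y\in H.$$

If $p\in Fix(\mathcal S)$, then $\langle T(s)v-p,y\rangle\le\|v-p\|\,\|y\|$ for all $s$. Applying $\mu$ and taking $y=T(\mu)v-p$, we get

$$\|T(\mu)v-p\|\le\|v-p\|.\tag{2.5}$$

**Lemma 2.3.** *Let $Fix(\mathcal S)\ne\varnothing$, let $\{\mu_n\}$ be a left regular sequence of means on an admissible space $X$, and let $\{v_n\}\subset C$ be bounded. If $T(\mu_n)v_n\rightharpoonup z\in C$, then $z\in Fix(\mathcal S)$.*

*Proof.* Since $\mathcal S$ has a fixed point, $R:=\sup_{n,s}\|T(s)v_n-z\|$ is finite. Fix $t\in S$ and put

$$e=T(t)z-z,\qquad f_n(s)=\langle T(s)v_n-z,e\rangle.$$

Then $f_n\in X$, $\|f_n\|\le R\|e\|$, and $\mu_n(f_n)=\langle T(\mu_n)v_n-z,e\rangle\to0$. By left regularity, $\mu_n(l_{t^i}f_n)\to0$ for every $i\ge1$.

As $T(t)$ is nonexpansive, $\|T(ts)v_n-z-e\|\le\|T(s)v_n-z\|$. Squaring gives

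$$\|e\|^2-2f_n(ts)\le\|T(s)v_n-z\|^2-\|T(ts)v_n-z\|^2.$$

Add this inequality at the points $s,ts,\dots,t^{K-1}s$. The right side telescopes, so

$$K\|e\|^2-2\sum_{i=1}^K(l_{t^i}f_n)(s)\le R^2,\qquad\forall s\in S.$$

The left side belongs to $X$. Applying $\mu_n$ and letting $n\to\infty$, we obtain $K\|e\|^2\le R^2$. Since $K$ is arbitrary, $e=0$. ∎

The order of the last two operations matters. The usual Hilbert space argument applies a mean to $s\mapsto\|T(s)v-z\|^2$ (see, e.g., [11, 17]), but an admissible space need not contain this function. Telescoping first removes the squared distances before any mean is applied.

**Remark 2.4.** The schemes below presuppose that $J_r^Fw$ exists and is unique. This is classical [4, 8]. Since (A3) is often stated with an upper limit, we include the argument for the present form. Uniqueness follows by adding the inequalities for two solutions and using (A2).

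For existence, put $\varphi_y(z)=rF(y,z)+\langle z-y,z-w\rangle$ for $y,z\in C$. Each $\varphi_y$ is convex and lower semicontinuous. It is also coercive, because $F(y,\cdot)$ has a continuous affine minorant. Thus the sets $\{z\in C:\varphi_y(z)\le0\}$ are weakly compact.

Suppose that the sets belonging to $y_1,\dots,y_m$ have no common point, and let $D$ be the convex hull of the $y_i$. The set

$$\{\xi\in\mathbb R^m:\text{ some }z\in D\text{ satisfies }\varphi_{y_i}(z)\le\xi_i\text{ for all }i\}$$

is closed, convex, stable under adding nonnegative vectors, and does not contain $0$. Separation gives $\beta_i\ge0$ with $\sum_i\beta_i=1$ and $\sum_i\beta_i\varphi_{y_i}>0$ on $D$. But at $z=\sum_j\beta_jy_j$, (A4) and (A2) give

$$\sum_i\beta_i\varphi_{y_i}(z)=r\sum_i\beta_iF(y_i,z)\le r\sum_{i,j}\beta_i\beta_jF(y_i,y_j)\le0,$$

a contradiction. By compactness, some $z\in C$ satisfies $\varphi_y(z)\le0$ for every $y\in C$. Lemma 2.1, applied to $G(u,y)=rF(u,y)+\langle y-u,z-w\rangle$, shows that $z=J_r^Fw$.

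## 3. Strong Convergence

We can now prove [14, Theorem 3.1].

**Theorem 3.1.** *Let $\mathcal S$ be a nonexpansive semigroup on $C$, let $F_1,\dots,F_M$ satisfy (A1)–(A4), and let $A_1,\dots,A_N:C\to H$ be α-inverse-strongly monotone. Assume that*

$$\mathcal F:=Fix(\mathcal S)\cap\bigcap_{j=1}^MEP(F_j)\cap\bigcap_{k=1}^NVI(C,A_k)\ne\varnothing.$$

*Let $\{\mu_n\}$ be a left regular sequence of means on an admissible space $X$. Suppose that $\alpha_n\in[a,1]$ with $0<a<1$, that $\lambda_{k,n}\in[c,d]\subset(0,2\alpha)$, and that $r_{j,n}>0$ with $\liminf_nr_{j,n}>0$ for each $j$. Starting from $x_1=x\in H$, define*

$$\begin{cases}
u_n=J^{F_M}_{r_{M,n}}\cdots J^{F_1}_{r_{1,n}}x_n,\\
v_n=P_C(I-\lambda_{N,n}A_N)\cdots P_C(I-\lambda_{1,n}A_1)u_n,\\
y_n=(1-\alpha_n)x_n+\alpha_nT(\mu_n)v_n,\\
C_n=\{z\in H:\|y_n-z\|\le\|x_n-z\|\},\\
Q_n=\{z\in H:\langle x_n-z,x-x_n\rangle\ge0\},\\
x_{n+1}=P_{C_n\cap Q_n}(x).
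\end{cases}$$

*Then $\{x_n\}$ and $\{y_n\}$ converge strongly to $P_{\mathcal F}(x)$.*

*Proof.* Put $L=M+N$, $\theta=d/(2\alpha)$ and $m_n=T(\mu_n)v_n$. List the bifunctions $F_1,\dots,F_M,G_{A_1},\dots,G_{A_N}$ as $G_1,\dots,G_L$, and list the parameters $r_{1,n},\dots,r_{M,n},\lambda_{1,n},\dots,\lambda_{N,n}$ as $\rho_{1,n},\dots,\rho_{L,n}$. Let

$$x_n=w_n^0,\ w_n^1,\ \dots,\ w_n^L=v_n$$

be the points produced in succession by the $M$ resolvents and the $N$ projection steps. Lemma 2.2 applies to each pair $(w_n^{i-1},w_n^i)$, with $G=G_i$ and $r=\rho_{i,n}$. The proof has four steps.

**Step 1.** Whatever the point $x_n\in H$ is, every $p\in\mathcal F$ satisfies

$$\|m_n-p\|^2\le\|v_n-p\|^2\le\|x_n-p\|^2-(1-\theta)\sum_{i=1}^L\|w_n^i-w_n^{i-1}\|^2.\tag{3.1}$$

*Proof of Step 1.* Use (2.5), and add the $L$ instances of (2.3).

**Step 2.** The sequence $\{x_n\}$ is well defined and bounded, $\mathcal F\subset Q_n$ for all $n$, and $\|x-x_n\|$ increases to a finite limit $\ell$. Moreover, $x_n-y_n\to0$ and $x_n-m_n\to0$.

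*Proof of Step 2.* Each of $C_n$ and $Q_n$ is a closed half-space or $H$, and $Q_1=H$. By (3.1), $\mathcal F\subset C_n$ whenever $x_n$ is defined. If also $\mathcal F\subset Q_n$, then $x_{n+1}$ is defined, and (2.1) gives $\mathcal F\subset C_n\cap Q_n\subset Q_{n+1}$. This completes the induction.

Expanding the square shows that

$$\|x-x_n\|^2+\|x_n-z\|^2\le\|x-z\|^2,\qquad\forall z\in Q_n.\tag{3.2}$$

With $z\in\mathcal F$, this shows that $\{x_n\}$ is bounded. With $z=x_{n+1}$, it shows that $\|x-x_n\|$ is nondecreasing, hence convergent, and then that $x_n-x_{n+1}\to0$. Since $x_{n+1}\in C_n$,

$$a\|x_n-m_n\|\le\|x_n-y_n\|\le2\|x_n-x_{n+1}\|\to0.$$

**Step 3.** Every weak cluster point of $\{x_n\}$ lies in $\mathcal F$.

*Proof of Step 3.* Fix $p\in\mathcal F$. By Step 2,

$$\|x_n-p\|^2-\|m_n-p\|^2\to0.\tag{3.3}$$

Hence (3.1) gives $w_n^i-w_n^{i-1}\to0$ for $1\le i\le L$. If $x_{n_j}\rightharpoonup z$, it follows that $w_{n_j}^i\rightharpoonup z$ for every $i$, and in particular $z\in C$.

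Divide (2.2) by $\rho_{i,n}$, which is bounded away from $0$. As $G_i(y,\cdot)$ is weakly lower semicontinuous by (A4), we obtain

$$G_i(y,z)\le\liminf_jG_i(y,w_{n_j}^i)\le0,\qquad\forall y\in C.$$

By Lemma 2.1, $z\in EP(G_i)$ for every $i$.

Finally, $\{v_n\}$ is bounded by (3.1), and $m_{n_j}\rightharpoonup z$ by Step 2. Lemma 2.3, applied along the subsequence, gives $z\in Fix(\mathcal S)$.

**Step 4.** Both $\{x_n\}$ and $\{y_n\}$ converge strongly to $P_{\mathcal F}(x)$.

*Proof of Step 4.* Choose one weak cluster point $z$ of $\{x_n\}$. Then $\|x-z\|\le\ell$, and $z\in\mathcal F\subset Q_n$ for all $n$. By (3.2),

$$\|x_n-z\|^2\le\ell^2-\|x-x_n\|^2\to0.$$

So $x_n\to z$, and hence $y_n\to z$. Passing to the limit in (3.2), written for $p\in\mathcal F$, gives

$$\|x-z\|^2+\|z-p\|^2\le\|x-p\|^2.$$

Thus $z$ is the unique point of $\mathcal F$ nearest to $x$. ∎

## 4. Weak Convergence

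The next result is [14, Theorem 4.1] with its assumption $\sup_n\alpha_n<1$ removed.

**Theorem 4.1.** *Assume the hypotheses of Theorem 3.1; in particular, $\alpha_n\in[a,1]$. Let $x_1\in H$ and*

$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nT(\mu_n)v_n,$$

*where $v_n$ is computed from $x_n$ as in that theorem. Then $P_{\mathcal F}(x_n)$ converges strongly to a point $\bar z\in\mathcal F$, and $x_n\rightharpoonup\bar z$.*

*Proof.* We keep the notation of Section 3. The set $\mathcal F$ is closed and convex, by Lemma 2.1, (A4) and the identity

$$Fix(\mathcal S)=\{z\in C:\|T(s)y-z\|\le\|y-z\|,\ \forall y\in C,\ \forall s\in S\}.$$

**Step 1.** For each $p\in\mathcal F$, the sequence $\|x_n-p\|$ is nonincreasing. Every weak cluster point of $\{x_n\}$ lies in $\mathcal F$.

*Proof of Step 1.* We have

$$\|x_n-p\|^2-\|x_{n+1}-p\|^2=\alpha_n\big(\|x_n-p\|^2-\|m_n-p\|^2\big)+\alpha_n(1-\alpha_n)\|x_n-m_n\|^2.$$

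By (3.1), both terms on the right are nonnegative. So $\|x_n-p\|$ is nonincreasing, and both terms tend to $0$. Since $\alpha_n\ge a$, we obtain (3.3) and

$$\|x_{n+1}-m_n\|^2=(1-\alpha_n)^2\|x_n-m_n\|^2\to0.$$

Let $x_{n_j}\rightharpoonup z$. The argument for $z\in\bigcap_iEP(G_i)$ in Step 3 of Theorem 3.1 used only (3.3) and the boundedness of $\{x_n\}$, so it applies here. Moreover, $m_{n_j-1}\rightharpoonup z$ and $\{v_n\}$ is bounded. Hence $z\in Fix(\mathcal S)$ by Lemma 2.3.

**Step 2.** The points $z_n=P_{\mathcal F}(x_n)$ converge strongly to some $\bar z\in\mathcal F$, and $x_n\rightharpoonup\bar z$.

*Proof of Step 2.* We argue as in [18]. For $k\ge n$, (2.1) and Step 1 give

$$\|z_k-z_n\|^2\le\|x_k-z_n\|^2-\|x_k-z_k\|^2\le\|x_n-z_n\|^2-\|x_k-z_k\|^2.$$

So $\|x_n-z_n\|$ is nonincreasing and $\{z_n\}$ is a Cauchy sequence. Let $\bar z\in\mathcal F$ be its limit.

If $x_{n_j}\rightharpoonup z$, then $z\in\mathcal F$, so $\langle x_{n_j}-z_{n_j},z_{n_j}-z\rangle\ge0$. In the limit, $-\|z-\bar z\|^2\ge0$. Thus $\bar z$ is the only weak cluster point of the bounded sequence $\{x_n\}$. ∎

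## 5. Applications

The corollaries of [14, Section 5] follow, now with $\alpha_n\in[a,1]$ in the weak convergence statements as well.

**Corollary 5.1.** *Let $0\le\kappa<1$, and let $T_1,\dots,T_N:C\to C$ satisfy*

$$\|T_ku-T_kv\|^2\le\|u-v\|^2+\kappa\|(I-T_k)u-(I-T_k)v\|^2,\qquad\forall u,v\in C.$$

*Theorems 3.1 and 4.1 remain true with $VI(C,A_k)$ replaced by the fixed point set of $T_k$, with $P_C(I-\lambda_{k,n}A_k)$ replaced by $(1-\lambda_{k,n})I+\lambda_{k,n}T_k$, and with $[c,d]\subset(0,1-\kappa)$.*

*Proof.* Expanding the square shows that $A_k=I-T_k$ is $\frac{1-\kappa}2$-inverse-strongly monotone. Testing the variational inequality at $y=T_kz$ shows that $VI(C,A_k)$ is the fixed point set of $T_k$. Finally, $I-\lambda_{k,n}A_k$ maps $C$ into $C$, so $P_C$ may be omitted. ∎

**Corollary 5.2.** *Let $S=[0,\infty)$ under addition, and suppose that $s\mapsto T(s)v$ is continuous for each $v\in C$. Let $t_n,a_n>0$ with $t_n\to\infty$ and $a_n\to0$. Under the remaining hypotheses, Theorems 3.1 and 4.1 hold with $T(\mu_n)v_n$ replaced by either*

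$$\frac1{t_n}\int_0^{t_n}T(s)v_n\,ds\qquad\text{or}\qquad a_n\int_0^\infty e^{-a_ns}T(s)v_n\,ds.$$

*Proof.* The bounded continuous functions on $[0,\infty)$ form an admissible space. For the two sequences of means indicated, $\|l_t^*\mu_n-\mu_n\|$ is at most $2t/t_n$ and $2a_nt$, respectively. Both sequences are therefore left regular. ∎
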